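# Synchronization and stability of free recall in a modular working memory model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the modules of the working memory network of Villani, Jafarian, Lansner and Johansson replay their stored patterns in unison. The network has $N$ hypercolumns of two minicolumns, all-to-all coupling $\omega>0$, adaptation gain $g$ and adaptation time constant $\tau>1$. Those authors obtained synchronization for $g/\tau<\omega<g/(\tau-1)$. We prove that for $\tau\ge4$ local synchronization needs no coupling condition: every exponentially stable equilibrium or limit cycle of the synchronized dynamics is exponentially stable in the full network. Hence, for $\tau\ge4$ and $(N-1)\omega<g+2$, a stable synchronous limit cycle exists if and only if $(N-1)\omega>2(1+1/\tau)$. For every $\tau>1$, we also prove global synchronization for all $\omega$ above an explicit threshold smaller than $g/\tau$. For fixed $N\ge3$ and large $g/\tau$, this threshold has the optimal order.

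## I. Introduction

Working memory keeps a few items available for ongoing thought. In free recall, these items become active again without a cue. Lansner et al. [1] modeled this process by an attractor network of hypercolumns, within which minicolumns compete and slowly adapt.

Villani et al. [2] analyzed a homogeneous version with two minicolumns per hypercolumn on a complete graph. Their main result gives synchronization for $g/\tau<\omega<g/(\tau-1)$. In the range $(N-1)\omega<g+2$, where the synchronized dynamics has a single equilibrium, it also gives $(N-1)\omega>2(1+1/\tau)$ as a necessary condition for a stable limit cycle. The synchronization interval is narrow, and it meets this range only if $N-1<\tau(1+2/g)$.

Li et al. [3] allow more minicolumns and more general symmetric weights. They give a condition for global convergence to equilibrium, and obtain a stable cycle in an unspecified small interval above a Hopf point. Jafarian et al. [4] give coupling and bias conditions for cluster synchronization in a related Hebbian network. We did not have the full text of [4] and make no quantitative comparison with it.

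This paper improves the result of [2] in three ways.

1. We prove global synchronization for all $\omega>-\lambda^*$, where $\lambda^*>-g/\tau$ is given in (4). The criterion extends to any number of minicolumns and any symmetric coupling with equal row sums (Proposition 1).
2. For the model of [2] with $\tau\ge4$, we remove the synchronization condition from the local problem (Proposition 2). The necessary condition of [2] is then sufficient throughout the single-equilibrium range (Corollary 1).
3. For each $N\ge3$, we show that global synchronization in that model fails when $C_N\le\omega\le g/(C_N\tau)$, for some constant $C_N$ (Proposition 3).

The first result applies the circle criterion [5] incrementally, an approach familiar from [6], [7]. It uses the cocoercivity of softmax [8], whose non-incremental form is Lemma 1 of [3]. The third result uses averaging. The second is our main contribution, and we know of no earlier result of this kind for the model. Its proof starts from the modal decomposition of Pecora and Carroll [9] and uses Sturm and Lyapunov-type estimates [10].

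Section II states the problem, Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

## II. Problem formulation

Hypercolumn $i\in\{1,\dots,N\}$, $N\ge2$, has activation $s_i\in\mathbb R^m$ and adaptation $a_i\in\mathbb R^m$, with

$$\dot s_i=-s_i-a_i+\sum_l\omega_{il}\Big(\sigma(s_l)-\tfrac1m\mathbf 1\Big),\qquad \tau\dot a_i=g\,\sigma(s_i)-a_i. \tag{1}$$

Here $\sigma(s)_j=e^{s_j}/\sum_ne^{s_n}$, $g>0$ and $\tau>1$. We write

$$\alpha=1/\tau,\qquad b=1+\alpha,\qquad \delta=1-\alpha,\qquad \bar g=\alpha g.$$

**Assumption 1.** The matrix $(\omega_{il})$ is symmetric and all its row sums equal $\kappa$. Its largest eigenvalue on $\mathbf 1^\perp$ is denoted by $\lambda_2$.

**Assumption 2.** We have $m=2$, $\omega_{ii}=0$, and $\omega_{il}=\omega>0$ for $i\ne l$.

Assumption 2 gives the model of [2]. It implies Assumption 1 with $\kappa=(N-1)\omega$ and $\lambda_2=-\omega$. Under it, the sums $s_{i1}+s_{i2}$ and $a_{i1}+a_{i2}$ obey a decoupled, exponentially stable affine system. With $f(x)=\tanh(x/2)$, the differences $d_i=s_{i1}-s_{i2}$ and $e_i=a_{i1}-a_{i2}$ obey

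$$\dot d_i=-d_i-e_i+\omega\sum_{l\ne i}f(d_l),\qquad \dot e_i=\bar gf(d_i)-\alpha e_i. \tag{2}$$

On the synchronization set $\mathcal S=\{s_i=s_l,\ a_i=a_l\ \forall i,l\}$ this becomes

$$\dot d=-d-e+\kappa f(d),\qquad \dot e=\bar gf(d)-\alpha e. \tag{3}$$

A *recall cycle* is a nonconstant periodic orbit of (1) in $\mathcal S$. *Stable* means locally exponentially stable, in the orbital sense for cycles. We seek conditions under which $\mathcal S$ attracts all solutions, and under which a recall cycle is stable in the full network.

## III. Analysis

We begin with global synchronization. Define

$$\lambda^*=2b-\alpha\big(\sqrt g-\sqrt{2b}\big)^2=-\bar g+2(1-\alpha^2)+2\alpha\sqrt{2bg}. \tag{4}$$

Thus $\lambda^*>-\bar g$, and $\lambda^*\ge0$ exactly when $g\le2b(1+\sqrt\tau)^2$.

**Proposition 1.** *Under Assumption 1, if $\lambda_2<\lambda^*$, every solution of (1) converges exponentially to $\mathcal S$. Under Assumption 2 the condition reads $\omega>-\lambda^*$.*

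*Proof.* The number $u^\top\sigma'(s)u$ is the variance of the entries of $u$ under the distribution $\sigma(s)$. It is at most $(\max u_j-\min u_j)^2/4\le|u|^2/2$. Hence $\sigma(s_i)-\sigma(s_l)=K(s_i-s_l)$ with $K$ symmetric and $0\preceq K\preceq I/2$, so

$$(\sigma(s_i)-\sigma(s_l))^\top(s_i-s_l)\ge2|\sigma(s_i)-\sigma(s_l)|^2.$$

Let $\hat s,\hat a,\hat\sigma$ collect the coefficients of $(s_i),(a_i),(\sigma(s_i))$ along an orthonormal eigenbasis of $\mathbf 1^\perp$. Summing over pairs gives $\hat\sigma^\top\hat s\ge2|\hat\sigma|^2$.

In a mode with eigenvalue $\lambda$, the transfer function from $\hat\sigma$ to $\hat s$ is

$$\Phi(z)=\frac{\lambda}{z+1}-\frac{\bar g}{(z+1)(z+\alpha)}.$$

With $x=\nu^2+\alpha^2$, the AM–GM inequality gives

$$(1+\nu^2)\big(2-\operatorname{Re}\Phi(\mathrm i\nu)\big)=2(1-\alpha^2)-\bar g-\lambda+2x+\frac{\alpha b\bar g}{x}\ge\lambda^*-\lambda>0.$$

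Since $\Phi$ vanishes at infinity, there is $\varepsilon\in(0,\alpha)$ with $\operatorname{Re}\Phi(\mathrm i\nu-\varepsilon)\le2-\varepsilon$ for all $\nu$ and all modes.

Put $\|\hat\sigma\|^2=\int_0^te^{2\varepsilon t'}|\hat\sigma|^2dt'$. Parseval's identity for the input truncated at $t$ gives

$$2\|\hat\sigma\|^2\le(2-\varepsilon)\|\hat\sigma\|^2+C|(\hat s,\hat a)(0)|\,\|\hat\sigma\|,$$

with $C$ independent of $t$. This bounds $\|\hat\sigma\|$. Variation of constants and Cauchy–Schwarz then give $|(\hat s,\hat a)(t)|\le C'e^{-\varepsilon t}|(\hat s,\hat a)(0)|$. ∎

Assumption 2 is in force from here on.

### A. One hypercolumn in the synchronized network

Put $v=\dot d$, $k=f'(d)=(1-f(d)^2)/2$ and $g_1=\bar g-\alpha\kappa$. Then (3) is the Liénard equation

$$\dot v=-c(d)v-h(d),\qquad c=b-\kappa f',\qquad h(x)=\alpha x+g_1f(x). \tag{5}$$

Its divergence is $-c$, so a periodic orbit is stable exactly when $\oint c\,dt>0$.

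The existence and uniqueness below are classical [11]. We give a proof because we need its estimates. The function $M(x)=x/f(x)$ satisfies $M\ge2$, $f'M\le1$ and $M'\le f$ for $x>0$, the last inequality being equivalent to $2f(x)\le x$.

**Lemma 1.** *If $\kappa\le2b$, system (3) has no periodic orbit. If $2b<\kappa<g+2$, it has exactly one, which is stable and attracts every nonzero solution.*

*This orbit changes sign after a half-period $T$. Choose the time origin so that $d$ increases from $-A$ to $A$ on $[0,T]$, and let $v_\pm(x)$ be the velocity there at $d=\pm x$. Then*

$$v_+\ge v_-\ \text{ on }[0,A],\qquad \kappa\le bM(A). \tag{6}$$

*Proof.* The first statement is Bendixson's criterion. In the second range $h'>0$ and $c(0)<0$, so the origin is the only equilibrium and it repels. Solutions are bounded, so by Poincaré–Bendixson every nonzero solution approaches a periodic orbit.

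A periodic orbit and its negative both surround the origin and enclose the same area, so they coincide. On such an orbit,

$$v_\pm'=\mp c-h/v_\pm. \tag{7}$$

Thus $\Sigma=v_++v_-$ strictly decreases, and $\Delta=v_+^2-v_-^2$ satisfies $\Delta'=-2c\Sigma$ and $\Delta(0)=\Delta(A)=0$. Since $c$ increases on $[0,A]$, $\Delta$ first rises and then falls, so $v_+\ge v_-$. Now (7) gives $(v_+-v_-)'\ge-2c$, and integration gives $\kappa f(A)\le bA$.

Finally,

$$\int_0^Tc\,dt=\int_0^A\frac{-2\Delta'}{\Sigma^2-\Delta^2/\Sigma^2}\,dx>0,$$

because each value of $\Delta$ is met with a smaller $\Sigma$ on the way down than on the way up. So every periodic orbit is stable. Between two nested stable orbits there would be one that is not stable, which proves uniqueness. ∎

Let $t_c\in(0,T)$ be the time at which $d=0$. Note that $k$ has least period $T$.

### B. Stability in the full network

Along a synchronous solution, the linearization of (2) splits into the linearization of (3) and $N-1$ copies of

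$$\dot D=-(1+\omega k)D-\bar gY,\qquad \dot Y=kD-\alpha Y. \tag{8}$$

If $k$ is constant, the matrix of (8) has negative trace and positive determinant, so (8) is exponentially stable. It is also exponentially stable if $\omega>-\lambda^*$, by the proof of Proposition 1 with input $kD$. The next lemma describes how stability could fail otherwise.

**Lemma 2.** *Let $\tau\ge4$. Suppose that, along a stable periodic orbit of (3), system (8) has a Floquet multiplier of modulus at least one. Then*

$$\omega<\bar g,\qquad 2b<\kappa<g,\qquad g_1>b\sqrt{\bar g}>b^2, \tag{9}$$

*so the orbit is that of Lemma 1. Moreover, (8) has a real solution with $(D,Y)(t+T)=-\mu(D,Y)(t)$ and $\mu\ge1$, for which $D$ has exactly one zero in $[0,T)$.*

*Proof.* *Step 1: the parameters.* We must have $\lambda^*\le-\omega<0$. By (4), $\omega<\bar g$ and $\bar g>2b(1+\sqrt\alpha)^2>b^2$. Lemma 1 gives $\kappa>2b$.

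Let $T_0$ be the least period of $k$. The two multipliers over $T_0$ have product in $(0,1)$, so the larger one is real. Let $(D,Y)$ be its real Floquet solution. It is bounded in backward time, so $Y(t)=\int_{-\infty}^te^{-\alpha(t-t')}kD\,dt'$. If $D$ had no zero, then $DY>0$ and $|D|$ would strictly decrease, which is impossible. Every nonzero solution of (8) crosses the axes counterclockwise, so the zeros of $D$ and $Y$ are simple and alternate.

Between consecutive zeros of $D$, normalize $(\tilde D,\tilde Y)=e^{\alpha t}(D,Y)$ so that $\tilde D>0$ and $\tilde Y$ increases from $-1$ to some value $e^\ell$. Then $\dot{\tilde D}\le-\delta\tilde D+\bar g$, so $\tilde D\le\bar g/\delta$ and

$$\frac{25}{7}\,\ell\le1+e^\ell=\int k\tilde D\,dt\le\frac{\bar g}{\delta}\int k\,dt.$$

The first inequality holds for all $\ell$ because $\ln(25/7)<1.28$.

Sum over one period. The numbers $\ell$ add up to at least $\alpha T_0$, while stability of the orbit gives $\int_0^{T_0} k<bT_0/\kappa$. Hence $\kappa/g<0.28\,b/\delta\le7/15$. For $\alpha\le1/4$ we have $2\sqrt\alpha/b\ge3.2\alpha$, so

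$$\frac{g_1^2}{b^2\bar g}=\frac{\bar g}{b^2}\Big(1-\frac\kappa g\Big)^2>2(1+3.2\alpha)\Big(1-0.28\,\frac b\delta\Big)^2.$$

The right side is a product of positive concave functions of $\alpha\in[0,1/4]$, so it is log-concave. Its endpoint values are $1.0368$ and $1.024$. This proves (9).

*Step 2: a supersolution.* On $[0,t_c)$ put $\varphi=f(|d|)$ and $M=M(|d|)$. We claim that

$$\alpha\kappa<v^2-b\varphi v+\alpha M+\frac{\delta^2}{4k}. \tag{10}$$

Since $\kappa>2b$, we have $c\le b\varphi^2$. Whenever $v\le g_1/b$, (5) gives

$$\dot v=\varphi(\alpha M+g_1)-cv\ge2\alpha\varphi>0.$$

So $v\le g_1/b$ holds precisely on an initial interval. There $v^2/3+\alpha bM$ has derivative at least $\alpha\varphi v(4/3-b)\ge0$, and by (6) it starts at a value at least $\alpha\kappa$. The right side of (10) therefore exceeds the left by at least

$$\frac{\delta^2}{4k}-\frac38b^2\varphi^2-\alpha^2M\ge\frac1k\Big(\frac{\delta^2}4-\frac{3b^2}{64}-\alpha^2\Big)\ge\frac{5}{1024\,k}.$$

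Here we used $k\varphi^2\le1/8$, $kM\le1$ and $\alpha\le1/4$. Where $v>g_1/b$, (9) gives

$$v^2-b\varphi v\ge g_1^2/b^2-g_1>\bar g-g_1=\alpha\kappa.$$

This proves (10).

Put $B=\bar gk-\delta^2/4$. We have $\dot\varphi=-kv\le0$ and $\ddot\varphi=-k(\varphi v^2+\dot v)$. Thus (5) and (10) give $\ddot\varphi+B\varphi<0$ on $[0,t_c)$.

*Step 3: counting zeros.* Let $(D_0,Y_0)$ be a nonzero solution of (8) with the same $k$ but with $\omega$ replaced by $0$. Then $u=e^{bt/2}D_0$ satisfies $\ddot u+Bu=0$. Suppose $u>0$ between two zeros in $[t_c-T,t_c]$, with a maximum at $t_0$.

If $t_0\ge0$, then $\dot u\varphi-u\dot\varphi$ is nonnegative at $t_0$ and strictly increases until the next zero of $u$. It is nonpositive at that zero, a contradiction.

If $t_0<0$, use (6), which gives $T-t_c\le t_c$ and $k(t_c+t)\le k(t_c-t)$ for $0\le t\le T-t_c$. The reflection $\tilde u(t)=u(2t_c-T-t)$ then goes from its maximum to a zero within $[0,t_c]$, with $\ddot{\tilde u}+B\tilde u\ge0$. The same contradiction follows. Hence $D_0$ has at most one zero in each interval $[t_c+nT,t_c+(n+1)T]$.

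Between consecutive zeros of $Y$, the ratio $R=D/Y$ runs from $+\infty$ to $-\infty$ and satisfies

$$\dot R=-kR(R+\omega)-\delta R-\bar g. \tag{11}$$

So $\tilde R=R+\omega/2$ satisfies $\dot{\tilde R}>-k\tilde R^2-\delta\tilde R-\bar g$, whereas $D_0/Y_0$ satisfies this with equality. Thus $\tilde R$ cannot cross $D_0/Y_0$ downward. Choosing $Y_0$ with no zero in common with $Y$, we find a zero of $Y_0$ between any two zeros of $Y$. The zero set of $D$ is $T$-periodic and nonempty, so it has exactly one point per period, and the multiplier is negative. ∎

We can now prove the main result.

**Proposition 2.** *Let Assumption 2 hold and let $\tau\ge4$. For all $N\ge2$, $g>0$ and $\omega>0$, every stable equilibrium or stable periodic orbit of (3) is stable in the full network (1).*

*Proof.* Equilibria were treated after (8). If a periodic orbit violates the claim, take $(D,Y)$ and $\mu\ge1$ from Lemma 2. We compare this solution with the tangent to the orbit and show that $\mu<1$.

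**The tangent solution.** Put $y=\dot e/\bar g=(h(d)+\alpha v)/\bar g$. Then $(v,y)$ solves (8), and $r=v/y$ solves (11), with $\omega$ replaced by $-\kappa$.

Since $e^{\alpha t}y$ increases on $[0,T]$ and $y(0)<0<y(t_c)$, the function $y$ has one zero $t_y$ there, with $t_y<t_c$. On $(t_y,T]$ the ratio $r$ runs from $+\infty$ to $0$. It equals $\kappa$ at exactly one time $t_q$, because $\dot r<0$ at that value. We need two further facts.

(a) *$r$ strictly decreases on $[0,t_y)$.* Indeed $\dot r(0)<0$. At a first zero of $\dot r$ we would have $\ddot r=-\dot k\,r(r-\kappa)<0$, which is impossible.

(b) *The logarithmic derivative of $e^{\alpha t}kv$,*

$$j=\kappa k-1-fv-h/v, \tag{12}$$

*has at most one zero in $(0,T)$, is positive before it, and is negative after it.* For $d\le0$, the bounds $\kappa>2$ and $g_1>1$ give $j>-f^2+2\sqrt{fh}\ge-f^2+2|f|\ge0$. At a zero of $j$ with $d>0$, differentiation using $\dot v/v=fv-\alpha$ gives

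$$\dot j=-kv^2-2f^2v^2-\delta fv-h'-\alpha h/v<0.$$

**Two Wronskians.** Put $\gamma=\kappa+\omega$, $G=\bar g-\delta\omega>0$, $G_*=\bar g+\delta\kappa$, and

$$Q=-\frac{D+\omega Y}{G},\quad P=Y-\delta Q,\qquad q=\frac{\kappa y-v}{G_*},\quad p=y-\delta q.$$

Then

$$\dot Q=Y-Q,\qquad \dot P=kD-P,\qquad D=-\omega P-\bar gQ. \tag{13}$$

The same relations hold for $(v,y,q,p)$ with $\omega$ replaced by $-\kappa$. The functions $U_0=vY-yD$ and $U_1=yQ-qY$ satisfy $U_i(t+T)=\mu U_i(t)$ and

$$\dot U_0=-cU_0+\gamma k\,yD,\qquad \dot U_1=-cU_1+\gamma k\,qP, \tag{14}$$

$$\frac{d}{dt}\frac Yy=-\frac{kU_0}{y^2},\qquad \frac{d}{dt}\frac Qq=-\frac{U_1}{q^2}. \tag{15}$$

In Cases 1 and 2 we evaluate ratios at endpoints where two vectors are proportional. If a ratio has the form $0/0$ there, l'Hôpital's rule shows that its limit is the proportionality factor.

**Case 1: $U_0$ has a zero.** Change the sign of $(D,Y)$ if needed, so that the continuous angle $\vartheta$ from $(v,y)$ to $(D,Y)$ vanishes somewhere. Both vectors turn by $\pi$ in time $T$, so $\vartheta$ is $T$-periodic.

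The angle solves a smooth scalar equation whose right side at $\vartheta=0$ is $\gamma kvy/(v^2+y^2)$. This is negative on $(0,t_y)$ and positive on $(t_y,T)$. By comparison, $\vartheta(0)<0$ would force $\vartheta<0$ everywhere, and $\vartheta(t_y)>0$ would force $\vartheta>0$ everywhere. Hence $\vartheta$ vanishes at some $t_1\in[0,t_y]$ and $t_2\in[t_y,T]$, and $\vartheta\ge0$ on $[t_2,t_1+T]$. Write $(D,Y)=\psi_i(v,y)$ at $t_i$, with $\psi_i>0$.

Axes are crossed only counterclockwise, so $v,D>0$ on $(t_1,t_2)$ and $y,Y>0$ on $(t_2,t_1+T)$. On the second interval $U_0\ge0$, with isolated zeros, so (15) gives $\mu\psi_1\le\psi_2$.

On the first interval consider $U=\dot vD-v\dot D=\bar gU_0+\gamma kvD$. It is nonnegative at both ends, and

$$\dot U+(b+\omega k)U=\gamma kvD\,j.$$

By (b), $U>0$ in the interior. So $D/v$ decreases, and $\psi_2\le\psi_1$.

Each of the two inequalities is strict unless its interval is empty. Hence $\mu<1$.

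**Signs in the remaining cases.** Now normalize so that $U_0<0$ everywhere. Then $D(0)<0$, and $D$ becomes positive at some $t_D\in(0,T)$. The functions $D,Q,P$ vanish at $R=0,-\omega,-\bar g/\delta$, respectively, and (11) gives $\dot R<0$ at each of these values. So the next zeros of $Q,P,Y$ satisfy

$$t_D<t_Q<t_P<t_Y<t_D+T.$$

At these times $Q$ becomes negative, while $P$ and $Y$ become positive. The functions $y,q$ become positive at $t_y,t_q$. Each of the six functions has its zeros spaced exactly $T$ apart.

From $U_0(t_Y)<0$ we get $y(t_Y)>0$, so $t_Y<t_y+T$. Also $U_1(t_y)=U_0(t_y)/G_*<0$.

**Case 2: $U_1$ has a zero.** Let $t_1\le t_2$ be its first and last zeros in $(t_y,t_y+T)$, and write $(Q,Y)=\psi_i(q,y)$ at $t_i$. There $U_0=\gamma\psi_ipy$, so $\psi_ip<0$, and $\dot U_1=\gamma kq\psi_ip$ has the sign of $-q$.

Since $\dot U_1(t_1)\ge0\ge\dot U_1(t_2)$, we get $t_1\le t_q\le t_2$. In particular $p=y-\delta q>0$ at $t_1$, so $\psi_1<0$. By (15), $Y/y$ increases on $[t_1,t_2]$ and $Q/q$ strictly increases on $(t_2,t_1+T)$. Thus $\psi_1\le\psi_2<\mu\psi_1$, which gives $\mu<1$.

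**Case 3: $U_1<0$ everywhere and $t_P>t_y$.** It suffices to find a constant $\Lambda_0>0$ with

$$yD+\Lambda_0qP\ge0\quad\text{for all }t. \tag{16}$$

Then, by (14), $Z=-U_0-\Lambda_0U_1>0$ satisfies $\dot Z\le-cZ$, so $\mu\le\exp(-\int_0^Tc\,dt)<1$.

From $U_1(t_Q)<0$ we get $q(t_Q)<0$, so $t_D<t_Q<t_q$. Let $I$ be the open interval between $t_D$ and $t_y$, and $J$ the open interval between $t_q$ and $t_P$. Either may be empty. Then $I$ precedes $J$, and both lie in the period starting at $\min(t_D,t_y)$. In this period $yD<0$ exactly on $I$, and $qP<0$ exactly on $J$. So (16) holds if $\Lambda=-yD/(qP)$ is at most $\Lambda_0$ on $I$ and at least $\Lambda_0$ on $J$.

First, (13) gives

$$yD+\bar gqP=-\omega yP-\bar gU_1-\delta\bar g\,qQ.$$

All three terms on the right are positive on $I$ if $t_y<t_D$, and on $J$ if $t_q<t_P$. Hence

$$\Lambda<\bar g\text{ on }I\text{ if }t_y<t_D,\qquad \Lambda>\bar g\text{ on }J\text{ if }t_q<t_P. \tag{17}$$

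Second, put $\rho=D/P$ and $\xi=r-\kappa$. Then $yD+G_*qP=yP(\rho-\xi)$, and

$$\dot\rho=-k\rho(\rho+\omega)+\delta\rho-G,\qquad \dot\xi=-k\xi(\xi+\kappa)-\delta\xi-G_*.$$

Where $\rho=\xi$, we therefore have

$$\dot\rho-\dot\xi=k\xi(\kappa-\omega)+\delta(2\xi+\kappa+\omega).$$

Since $\omega\le\kappa$, this is negative for $\xi<-\kappa$ and positive for $\xi>0$. If $t_D<t_y$, then on $I$ the difference $\rho-\xi$ can cross zero only downward, and it tends to $+\infty$ at $t_y$. If $t_P<t_q$, then on $J$ it starts at $+\infty$ and can cross zero only upward. In both situations $\rho>\xi$ and $yP>0$. Hence

$$\Lambda<G_*\text{ on }I\text{ if }t_D<t_y,\qquad \Lambda>G_*\text{ on }J\text{ if }t_P<t_q. \tag{18}$$

Since $\bar g<G_*$, (17) and (18) allow $\Lambda_0=\bar g$ if $t_y\le t_D$, and $\Lambda_0=G_*$ if $t_P\le t_q$.

The remaining order is $t_D<t_y<t_q<t_P$. Here $\Lambda=G_*|\rho|/|\xi|$, with $\rho,\xi<0$ on $I\cup J$. Take $t\in I$ and $t'\in J$.

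- Since $t_Q<t'<t_P$, we have $\rho(t')<-\omega$. Also $\dot\rho<0$ whenever $\rho\le-\omega$. Thus $|\rho(t)|<|\rho(t')|$.
- If $t'\le T$, then $|\xi(t')|\le\kappa<|\xi(t)|$. If $t'>T$, then $0<t'-T<t<t_y$, and (a) gives $|\xi(t')|<|\xi(t)|$.

So $\Lambda(t)<\Lambda(t')$, and we take $\Lambda_0=\sup_I\Lambda$.

**Case 4: $t_P\le t_y$.** Put $W=\bar gY-\alpha D$ and $\chi=\alpha+(\bar g+\alpha\omega)k$. Then

$$\dot D=-(b+\omega k)D-W,\qquad \dot W=\chi D,\qquad vW-h(d)D=\bar gU_0<0. \tag{19}$$

In particular $W$ increases on $[t_D,t_D+T]$.

Let $t_\pm(x)\in[0,T]$ be the times at which $d=\pm x$, and let the subscripts $\pm$ denote values at these times. Since $t_D<t_c$, we have $t_D=t_-(x_0)$ for some $x_0\in(0,A)$. Put $t^+=t_+(x_0)$, and let $k_0,\chi_0,b_0$ be the values of $k,\chi,b+\omega k$ at $t_D$. Then $k\ge k_0$ on $[t_D,t^+]$, and $k\le k_0$ on $[t^+,t_D+T]$.

*Suppose first that $W(t^+)\ge0$.* Let $E=W^2+\chi D^2$ and $F(x)=E_+-E_-$. As a function of $x$, $\chi$ decreases, and (19) gives

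$$F'(x)<\chi'(x)(D_+^2-D_-^2),\qquad 0<x<x_0.$$

If $F(x)\ge0$ and $D_+<D_-$, then $|W_+|>|W_-|$. Since $W_+>W_-$, this means $W_+>-W_-$, and (19) yields

$$h(x)D_+/v_+>W_+>-W_->h(x)D_-/v_-.$$

This contradicts (6). Thus $F\ge0$ implies $F'<0$. As $F(0)=0$, we obtain $E(t^+)\le E(t_D)$.

On $(t^+,t_D+T)$,

$$\frac{d}{dt}(W^2+\chi_0D^2)=2(\chi-\chi_0)DW-2(b+\omega k)\chi_0D^2<0.$$

This function equals $E$ at both endpoints. So $\mu^2E(t_D)<E(t^+)\le E(t_D)$, and $\mu<1$.

*Suppose instead that $W(t^+)<0$.* By (13),

$$\ddot Q+b_0\dot Q+\chi_0Q=(k-k_0)D.$$

Let $\Pi$ be $\dot Q$ minus its nearest point in the segment joining $0$ and $-b_0Q$. Put $V=\chi_0Q^2+\Pi^2$, which is positive and locally Lipschitz. Almost everywhere,

$$\dot V-2\Pi(k-k_0)D=\begin{cases}-2b_0\dot Q^2&\text{if the nearest point is }0,\\ -2b_0\chi_0Q^2&\text{if it is }-b_0Q,\\ 2\chi_0Q\dot Q&\text{if it is interior.}\end{cases}$$

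The right side is always nonpositive, and it is negative just after $t_Q$.

By (13), $W$ is a positive multiple of $\dot Q+\eta Q$, where $\eta=\alpha+\bar g/(\bar g+\alpha\omega)\in[0,b_0]$. Since $W<0$ on $[t_D,t^+]$, we have $\Pi\le0$ there. On $[t^+,t_D+T]$ we have $\dot Q+\alpha Q=P>0$, because $t_P<t^+$, so $\Pi\ge0$ there. Thus $\Pi(k-k_0)D\le0$ throughout the period. It follows that $\mu^2V(t_D)=V(t_D+T)<V(t_D)$.

Every case gives $\mu<1$, a contradiction. ∎

Combining these results gives the condition for recall.

**Corollary 1.** *Let Assumption 2 hold with $(N-1)\omega<g+2$, and suppose that $\tau\ge4$ or $\omega>-\lambda^*$. Then the network has a stable recall cycle if and only if*

$$\omega>\frac{2}{N-1}\Big(1+\frac1\tau\Big).$$

*The recall cycle is then unique. If $\omega>-\lambda^*$, it attracts Lebesgue-almost every initial condition.*

*Proof.* Necessity, existence and uniqueness follow from Lemma 1. Stability follows from Proposition 2 if $\tau\ge4$, and from the remark after (8) if $\omega>-\lambda^*$.

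In the latter case, Proposition 1 places the limit set of every solution in $\mathcal S$. If the limit set contains a point other than the equilibrium, it contains the cycle by Lemma 1. The solution then enters the basin of the cycle. Otherwise the solution tends to the equilibrium. This equilibrium is hyperbolic with two unstable eigenvalues, so its stable manifold has measure zero. ∎

### C. Limits of global synchronization

We finish by showing that convergence of all solutions to $\mathcal S$ does require a coupling condition.

**Proposition 3.** *Under Assumption 2, for each $N\ge3$ there is a constant $C_N$, independent of $g$ and $\tau>1$, with the following property. If $C_N\le\omega\le g/(C_N\tau)$, some solution of (1) stays a positive distance from $\mathcal S$.*

*Proof.* Put $\varepsilon=\sqrt{\omega/\bar g}$, $d_i=\omega x_i$, $e_i=\omega z_i/\varepsilon$ and $f_i=f(\omega x_i)$. In the time $t/\varepsilon$, (2) becomes

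$$x_i'=-z_i+\varepsilon\Big(\sum_{l\ne i}f_l-x_i\Big),\qquad z_i'=f_i-\varepsilon\alpha z_i.$$

The energies $H_i=\int_0^{x_i}f(\omega x)\,dx+z_i^2/2$ satisfy

$$H_i'=\varepsilon\Big(f_i\sum_{l\ne i}f_l-x_if_i-\alpha z_i^2\Big).$$

Start hypercolumns $1,\dots,N-1$ in a common state with $H_1=1$, and take $H_N=0$. It suffices to show that, for large $\omega$ and small $\varepsilon$, the solution never leaves the bounded region

$$1/8<H_1<2N,\qquad H_N<H_1/4.$$

Otherwise, take exiting solutions with $\omega\to\infty$, $\varepsilon\to0$ and $\alpha$ convergent in $[0,1]$. Before exit $H_i'=O(\varepsilon)$, so the first exit times tend to infinity. Translate them to $0$. By Arzelà–Ascoli, a subsequence converges locally uniformly on $(-\infty,0]$. In the limit $x_i'=-z_i$, the energies $H_i=|x_i|+z_i^2/2$ are constant, and $f_i$ converges weakly to $z_i'$.

If $H_i>0$, the zeros of $x_i$ are simple, so $f_i\to\operatorname{sgn}x_i$ almost everywhere. Then $z_i$ is a triangle wave of amplitude $\sqrt{2H_i}$, and a time shift by $2\sqrt{2H_i}$ negates $x_i$. Both $|x_i|$ and $z_i^2$ have mean $2H_i/3$.

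Average over $[-L,0]$, where $L=4\sqrt{2H_1}$, and let $\zeta$ be the mean of $z_N'\operatorname{sgn}x_1$. The interval splits into at most three pieces on which $x_1$ has constant sign, so $|\zeta|\le6\sqrt{2H_N}/L\le3/4$. The mean of $H_1'/\varepsilon$ tends to

$$N-2+\zeta-\tfrac23bH_1.$$

This is positive if $H_1=1/8$ and negative if $H_1=2N$.

If $H_N=H_1/4$, a shift by $L/2$ preserves $x_N$ and negates $x_1$, so $\zeta=0$. The mean of $(H_N-H_1/4)'/\varepsilon$ then tends to $-(N-2)/4<0$.

In each case the solution was already outside the region at time $-L$, a contradiction. ∎

Thus, for fixed $N\ge3$ and $g/\tau\ge C_N^2$, the least coupling above which all solutions synchronize lies between $g/(C_N\tau)$ and $g/\tau$.

## IV. Numerical examples

The values below come from evaluating (4) and Corollary 1. No simulation is involved.

**Example 1.** The simulation in [2] uses $N=12$, $g=97$ and $\tau=54$. The synchronization interval of [2] is approximately $1.796<\omega<1.830$. Here $\lambda^*\approx0.72$, so every $\omega>0$ gives global synchronization. Almost every solution converges to the recall cycle for $5/27<\omega<9$.

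**Example 2.** The bifurcation example in [2] uses $g=10$ and $\tau=2$. The condition $5<\omega<10$ is compatible with $\kappa<g+2$ only for $N\le3$. Here $\lambda^*\approx1.98$, so almost every solution converges to the recall cycle for every $N\ge2$ and $3<\kappa<12$.

**Example 3.** For $N=100$, $g=1000$ and $\tau=54$, we have $-\lambda^*\approx14.85$, while $\kappa<g+2$ requires $\omega<10.13$. Neither [2] nor Proposition 1 applies in this range. Proposition 2 still gives a stable recall cycle for $0.021\le\omega\le10.12$.

## V. Conclusions

For the homogeneous two-minicolumn network with $\tau\ge4$, every stable equilibrium or cycle of one synchronized hypercolumn is stable in the whole network. In the single-equilibrium range, the necessary condition for recall in [2] is therefore also sufficient. Global synchronization holds for all $\omega>-\lambda^*$, and this threshold has the optimal order for fixed $N\ge3$ and large $g/\tau$.

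Two questions remain open. The assumption $\tau\ge4$ enters only through Lemma 2, and we have not proved Proposition 2 for $1<\tau<4$ with $\omega\le-\lambda^*$. We also have not determined whether the nonsynchronizing solutions in the range of Proposition 3 fill a set of positive measure.
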